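# Tight log log(1/Z) Bounds for Rare Observations in Loop-Free Algebraic Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far condition propagation can be improved for loop-free programs with uniform draws and semialgebraic expressions. The cost model is unit-cost real arithmetic without exp, log or floor. Let $Z$ be the probability of the observations on the given input. For every fixed program of this kind, the posterior can be sampled exactly in $O(\log\log(1/Z))$ expected steps. A program with two draws shows that this is optimal, even with unit-cost root finding of bounded degree and free preprocessing. Finally, a program has a loop-free semialgebraic rewriting with bounded relative variance if and only if $Z$ is within constant factors of a semialgebraic function of the input.

## 1. Introduction

**Rare Observations.** A probabilistic program draws random values and discards the runs that violate its observations. If a run survives with probability $Z$, then plain rerunning costs $1/Z$ runs per posterior sample. This is prohibitive when the observations describe a rare event.

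Hasuo et al. [1] attack the problem by rewriting the program. They split it into straight-line programs, one for each control flow, and apply an operation $\mathrm{CP}^{\mathrm{DR}}$ to each. The operation pushes observations backwards, as in R2 [2]. It then restricts each draw to values from which the observations can still be met, and compensates with a weight. The result is run by sequential Monte Carlo (SMC). The evidence for the gain in [1] is experimental. We ask how much any rewriting can gain.

**The Challenge: Posteriors with Many Scales.** Consider the following program, with input $t\in(0,1)$.

```
prod(t):  y1 ~ unif(0,1);  y2 ~ unif(0,1);
          observe(y1 * y2 <= t);  return y1;
```

Every value of $y_1$ is feasible, so logic alone cannot restrict the first draw. Yet the posterior of $y_1$ is far from its prior. It is spread almost evenly over the $\log(1/t)$ dyadic scales between $t$ and $1$.

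**Idea 1: Short Computations Reach Few Scales.** A number computed in $k$ algebraic steps from random draws satisfies a polynomial equation of degree $2^{O(k)}$. We deduce that its logarithm concentrates, with exponential tails, on a set of length $2^{O(k)}$. This gives lower bounds against every algebraic rewriting of `prod`.

**Idea 2: Sampling the Scale First.** We cut the set of surviving runs into finitely many cells. In suitable logarithmic coordinates, each cell is a polyhedron up to bounded error. A good proposal on that polyhedron is cheap to build, and repeated squaring takes us back to the original coordinates.

Earlier methods for avoiding rejection treat other classes of programs. Hoisting [3] removes observations when all random choices are discrete. SPPL [4] conditions exactly, but excludes transformations such as a product of two continuous variables. Devroye [5] samples any univariate log-concave density in bounded time, given its mode and access to its values.

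Two known bounds have the same shape as ours but a different cause. Sampling a strongly log-concave density on the line with condition number $\kappa$ takes $\Theta(\log\log\kappa)$ oracle queries [6]. There the target is unknown, whereas our samplers know it completely. Approximating roots of fixed degree takes $\Theta(\log\log(1/\varepsilon))$ arithmetic operations [7], whereas our lower bound holds when exact roots cost one step.

Idea 1 adapts the degree method for computation trees [9]. Idea 2 builds on the preparation theorems of Parusiński and Lion–Rolin [10, 11], which were used in [12, 13] to explain the logarithms in volume functions. We know of no earlier tight bound, in terms of $Z$, for sampling general semialgebraic families.

**Contributions and Organization.** Section 2 defines the programs and the cost model. For these we prove the following.

- On `prod`, sampling needs $\Omega(\log\log(1/Z))$ expected steps. With $k$ steps per sample, the relative second moment of the weights is at least $\frac14Z^{-C^{-k}}$. SMC on any fixed loop-free rewriting needs a number of particles polynomial in $1/Z$ (Section 3).
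- Every fixed program can be sampled exactly in $O(\log\log(1/Z))$ expected arithmetic steps. With suitable semialgebraic operations, $O(k)$ steps achieve the exponent $2^{-k}$ (Section 4).
- Every program either has a loop-free rewriting with weights $O(Z)$, or is as hard as `prod` along some curve of inputs. The function $Z$ alone determines which (Section 5).

Our constants depend on the program and may be very large. In a program with loops, the results apply to each control flow, but not uniformly over all flows. The upper bounds do not cover normal priors. One standard construction is deferred to the appendix.

**Notations.** Logarithms written $\log$ are binary. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the input, and $a\asymp b$ if also $b\lesssim a$. For $s\in\mathbb R^n$ we put $h(s)=s_1+\dots+s_n$ and $s_{<i}=(s_1,\dots,s_{i-1})$. The length of $S\subseteq\mathbb R$ is $|S|$.

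## 2. Algebraic Programs and Samplers

### 2.1. Algebraic Programs

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Definition 1 (algebraic program).** An *algebraic program* is a loop-free program in the imperative language pIMP of [1], with inputs $x\in\mathbb R^d$. Its draws are from $\mathtt{unif}(0,1)$, its conditioning is by `observe`, and its expressions and formulas are semialgebraic.

After padding, every run makes the same number $n\ge1$ of draws. Let $A_x\subseteq(0,1)^n$ be the set of draws that pass all observations. The *likelihood* is $Z(x)=\operatorname{vol}A_x$. The *posterior* $\pi_x$ is the uniform distribution on $A_x$. We consider only inputs with $Z(x)>0$.

The set $A=\{(x,y):y\in A_x\}$ is semialgebraic. Draws from $\mathtt{unif}(a,b)$ and probabilistic branching are easily encoded. So is `weight f` for semialgebraic $f$ with values in $[0,1]$: draw $u$ and observe $u\le f$.

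### 2.2. Samplers

**Definition 2 (samplers, trees).** An *arithmetic sampler* is a real-number machine [14] with input $x$. Its steps are $+,-,\times,/$, two-way comparisons, and draws from $\mathtt{unif}(0,1)$. An *algebraic sampler* may also apply, in one step, any function from a fixed finite list $\mathcal O$ of semialgebraic functions. We always include the arithmetic operations in $\mathcal O$.

An *$\mathcal O$-tree* is a possibly infinite computation tree built for one input. Each node does one of three things:

- it branches on a comparison;
- it applies a function in $\mathcal O$ to earlier values and arbitrary real constants;
- it draws from a log-concave density attached to that node.

On each input, an algebraic sampler unfolds into an $\mathcal O$-tree. We prove upper bounds for samplers and lower bounds for trees. The lower bounds therefore allow unlimited preprocessing, as well as normal and exponential draws.

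**Definition 3 (exact, weighted).** A sampler or tree is *exact* if its output has law $\pi_x$. It is *weighted* if it outputs $(y,W)$ with $W\ge0$ and
$$\mathbb E[W\,\mathbf 1_{y\in B}]=Z(x)\,\pi_x(B)\qquad\text{for all measurable }B.$$
Its *relative second moment* is $R=\mathbb E[W^2]/Z^2\ge1$.

The mean of $N$ independent weights estimates $Z$ with relative variance $(R-1)/N$.

**Example 4 (domain restriction).** Suppose that $\mathrm{CP}^{\mathrm{DR}}$ propagates semialgebraic conditions, for instance the strongest ones. Each restricted domain is then a union of boundedly many intervals with semialgebraic endpoints. Hence the rewritten program is a loop-free weighted algebraic sampler.

For `prod` we have $Z=t(1+\ln(1/t))$. The strongest conditions give $W=\min(1,t/y_1)$ with $y_1$ uniform, so
$$R=\frac{2-t}{Z\,(1+\ln(1/t))}.$$
This improves on plain rejection only by a logarithmic factor.

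### 2.3. Known Facts

We freely use quantifier elimination, cylindrical decomposition and semialgebraic choice [15]. In particular, membership in a fixed semialgebraic set can be tested in $O(1)$ arithmetic steps. Also, a positive semialgebraic function of one variable is asymptotic to some $ct^a$ at $0$, and likewise at $\infty$. We need five further facts.

**(F1)** Every semialgebraic function $f$ has a finite list of polynomials $p(a,b)$ such that, at each argument $a$, some $p(a,\cdot)$ is a nonzero polynomial vanishing at $f(a)$. The polynomials describing the graph will do, since otherwise the graph would contain a vertical interval.

**(F2)** (Bézout inequality [16].) The irreducible components of the complex zero set of $k$ polynomials of degree at most $d_0$ have total degree at most $d_0^k$. Taking the closure of a linear image does not increase degree. A proper subvariety of degree $D$ lies in a hypersurface of degree at most $D$.

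**(F3)** (Carbery–Wright [17].) Let $\omega$ have a log-concave density, and let $a$ be a nonzero polynomial of degree at most $D$. Put $\|a\|=(\mathbb E\,a(\omega)^2)^{1/2}$. Then $\mathbb P(|a(\omega)|\le\varepsilon\|a\|)\le CD\varepsilon^{1/D}$, with $C$ absolute.

**(F4)** (Renegar [8].) Fix a semialgebraic function $\theta$ with values in $[0,1]$. Given an argument $a$ and $\delta\in(0,1)$, a deterministic algorithm approximates $\theta(a)$ within $\delta$ in $O(\log\log(4/\delta))$ arithmetic steps, uniformly in $a$.

**(F5)** (Hoffman [18].) Fix a matrix $M$. The distance from $s$ to a nonempty polyhedron $\{p:Mp\le b\}$ is at most $C\|(Ms-b)_+\|_\infty$, where $C$ depends only on $M$.

## 3. A Lower Bound by Scale Concentration

**Lemma 5 (scale concentration).** *For each $\mathcal O$ there is a constant $C_0\geq 1$ with the following property. Take an $\mathcal O$-tree with real output $Y$, an integer $k\ge1$, and a real $u\ge1$. Then there is $S\subseteq\mathbb R$ with $|S|\le C_0^ku$ such that*
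$$\mathbb P(\text{the tree halts within }k\text{ steps},\ Y>0,\ \log Y\notin S)\le2^{-u}.$$

*Proof.* Give every drawing node its own independent random value. Fix one of the at most $2^k$ paths that halt within $k$ steps. Its draws $\omega\in\mathbb R^m$ have a log-concave joint density. Let $b_1,\dots,b_l$ be the values computed along it, where $l\le k$.

By (F1), each $b_i$ satisfies
$$p_i(\omega,b_{<i},b_i)=0,\qquad p_i(\omega,b_{<i},\cdot)\not\equiv0. \tag{1}$$
Here $p_i$ comes from a list of bounded size and has degree at most a constant $d_0$. Fix also the choice of the $p_i$. There are $2^{O(k)}$ cases in all.

The complex solutions of (1) form a Zariski open subset of the common zero set of the $p_i$. Only finitely many of them lie over each $\omega$. Their closure is therefore a union of components of that zero set, each of dimension at most $m$. Project to the coordinates $(\omega,Y)$ and apply (F2). We obtain a nonzero polynomial of degree at most $D=d_0^k$ such that, in the fixed case,
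$$\sum_{j=0}^{D}a_j(\omega)Y^j=0. \tag{2}$$
Taking its real or imaginary part, we may assume that its coefficients are real.

Apply (F3) and Chebyshev's inequality to each nonzero polynomial $a_j$. Outside an event of probability $O(D^22^{-u})$, all of them satisfy
$$\bigl|\log|a_j(\omega)|-\log\|a_j\|\bigr|\le Du .$$
If also $Y>0$, then the largest term of (2) in absolute value is nonzero, and is at most $D$ times the second largest. Hence $\log Y$ is within $2Du+\log D$ of one of the numbers
$$\frac{\log\|a_i\|-\log\|a_j\|}{j-i}\qquad(i\ne j,\ a_i\neq0,\ a_j\ne0).$$

Let $S$ be the union of these intervals over all cases. For some constant $C_1\ge1$, its length is at most $C_1^ku$ and the failure probability is at most $C_1^k2^{-u}$. Replacing $u$ by $u+k\log C_1$ proves the claim. ∎

Let $g(x,y)$ belong to $\mathcal O$. We call $\pi_x$ *$(\gamma,L)$-spread* if there is a set $B$ on which $g>0$, with $\pi_x(B)\ge\gamma>0$, such that
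$$\pi_x(B\cap\{\log g\in S\})\le|S|/L\qquad\text{for all measurable }S.$$

To cover resampling, we define *SMC with $N$ particles and $r$ stages* on a tree as follows. Every path of the tree is cut into $r$ stages. Within a stage, the particles advance with fresh independent randomness. Between stages, particles are replaced by copies of others, according to any rule. At the end, one particle is selected by any rule.

**Proposition 6 (spread posteriors are costly).** *Let $\pi_x$ be $(\gamma,L)$-spread and $k\ge1$. The following hold with $C$ depending only on $\mathcal O$.*

1. *Every weighted $\mathcal O$-tree of depth at most $k$ has $R\ge\frac{\gamma^2}{4}\,2^{\gamma L/C^k}$.*
2. *If SMC on an $\mathcal O$-tree of depth at most $k$ has output within total variation $\gamma/4$ of $\pi_x$, then $N^r\ge\frac\gamma4\,2^{\gamma L/C^k}$.*
3. *If an $\mathcal O$-tree has output within total variation $\gamma/4$ of $\pi_x$, then it takes at least $c\log L-c'$ expected steps. Here $c>0$ and $c'$ depend only on $\mathcal O$ and $\gamma$.*

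*Proof.* Append a step that computes $g$, and put $C=2C_0^2$. For $1\le u\le\gamma L/C^k$, Lemma 5 gives a set $S$ with $|S|\le\gamma L/2$. The set $B'=B\setminus\{\log g\in S\}$ then satisfies
$$\pi_x(B')\ge\gamma/2,\qquad \mathbb P(\text{the tree outputs a point of }B'\text{ within }k\text{ steps})\le2^{-u}. \tag{3}$$

For items 1 and 2, take $u=\gamma L/C^k$. Both items are trivial if $u<1$. Otherwise the Cauchy–Schwarz inequality gives
$$(Z\gamma/2)^2\le\mathbb E[W\mathbf 1_{y\in B'}]^2\le\mathbb E[W^2]\,2^{-u},$$
which is item 1.

In SMC, give each pair of a stage and a particle index its own stream of random numbers. Each of the $N^r$ fixed sequences of indices defines an ordinary run of the tree. Every final particle is the output of one of these runs. So the selected particle lies in $B'$ with probability at most $N^r2^{-u}$. This probability must be at least $\gamma/4$, which is item 2.

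For item 3, take $u=\log(8/\gamma)$, and let $k$ be the largest integer with $C^ku\le\gamma L$. We may assume $k\ge1$. The output lies in $B'$ with probability at least $\gamma/4$. By (3), the tree takes more than $k$ steps with probability at least $\gamma/8$. ∎

**Theorem 7 (lower bound).** *Fix a finite list $\mathcal O$ of semialgebraic operations. There is a constant $C$ such that the following hold for `prod`$(t)$, even if only $y_1$ has to be produced.*

1. *Every weighted $\mathcal O$-tree of depth at most $k$ has $R\ge\frac14Z^{-C^{-k}}$.*
2. *SMC on an $\mathcal O$-tree of depth at most $k$ needs $N^r\ge\frac14Z^{-C^{-k}}$ to come within total variation $1/4$ of the posterior.*
3. *Every $\mathcal O$-tree within total variation $1/4$ of the posterior takes $\Omega(\log\log(1/Z))$ expected steps as $t\to0$.*

*Proof.* The posterior density of $y_1$ is $\min(1,t/y_1)/Z$. So the density of $\log y_1$ is at most $t\ln2/Z\le1/\log(1/t)$. With $g=y_1$, the posterior is thus $(1,\log(1/t))$-spread. Since $Z\ge t$, Proposition 6 gives all three claims. ∎

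The restriction on operations is necessary. With exp and log, one can return $tU$ with probability $t/Z$ and $t^U$ otherwise, where $U$ is uniform.

## 4. Samplers for Every Algebraic Program

We now fix an algebraic program.

### 4.1. Cells and Their Polytopes

**Lemma 8 (monomial cells).** *Apart from a set whose fibres over all $x$ are null, $A$ is a disjoint union of semialgebraic cells $A^1,\dots,A^J$ of the form*
$$A^j=\{(x,y):\ x\in X_j,\ \ a_i(x,y_{<i})<\rho_i<b_i(x,y_{<i})\ \text{ for } i=1,\dots,n\}.$$
*The data of each cell are semialgebraic and satisfy the following.*

1. *$\rho_i=\sigma_i\,(y_i-\theta_i(x,y_{<i}))$, where $\sigma_i=\pm1$ and $\theta_i$ is defined everywhere with values in $[0,1]$.*
2. *Either $a_i\equiv0<b_i$, or $0<2a_i\le b_i$.*
3. *On the cell, each $b_i$ and each nonzero $a_i$ is within constant factors of a monomial $c(x)\rho_1^{q_1}\cdots\rho_{i-1}^{q_{i-1}}$, with $c>0$ and fixed rational exponents.*

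The proof is in Appendix A. Call the cell $j$ *active* if $x\in X_j$. The map $y\mapsto\rho$ is a triangular bijection of $\mathbb R^n$, and it preserves volume by Fubini's theorem. We use the *scale coordinates* $s_i=-\log\rho_i$. If $\Delta\subseteq[0,\infty)^n$ is the image of $A^j_x$ in these coordinates, then
$$\operatorname{vol}A^j_x=(\ln2)^n\int_\Delta2^{-h(s)}\,ds .$$

**Lemma 9 (the polytope of a cell).** *Each active cell has a point $v\in\mathbb R^n$ and a polytope $Q\ni0$ with the following properties. Put $z_j=2^{-h(v)}$ and $V_j=\operatorname{vol}Q$, and let $w_j$ be the largest width of $Q$ in a coordinate direction.*

1. *$Q$ has boundedly many vertices. Their coordinates, and those of $v$, are logarithms of semialgebraic functions of $x$. Hence $z_j$ and $2^{w_j}$ are semialgebraic.*
2. *$Q$ contains a ball of radius $\gtrsim1$, and $1+w_j\lesssim V_j\le w_j^n$. Both $w_j$ and $\|v\|_\infty$ are at most $\log(1/z_j)+O(1)$.*
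3. *If $s\in\Delta$ and $e=h(s-v)$, then $e\ge0$, $\ s-v\in\max(1,e)\,Q$, and $\|s-v\|_1\lesssim w_j+e$.*
4. *$\operatorname{vol}A^j_x\asymp z_jV_j$.*

*Proof.* The set $\Delta$ is described by conditions $\alpha_i(s_{<i})<s_i<\beta_i(s_{<i})$ with $\beta_i-\alpha_i\ge1$. By Lemma 8, $\alpha_i$ and $\beta_i$ are within a constant $K_0$ of affine functions $\lambda_i$ and $\mu_i$. These have fixed rational slopes, and their constant terms are logarithms of semialgebraic functions. If $a_i\equiv0$, then $\beta_i=\mu_i=\infty$. Define the polyhedron
$$P=\{s:\ \lambda_i(s_{<i})-K_0\le s_i\le\mu_i(s_{<i})+K_0\ \text{ for all } i\}\supseteq\Delta .$$

We claim that, for a constant $K\ge1$,
$$\operatorname{vol}\bigl(\Delta\cap(p+[-K,K]^n)\bigr)\ge1\qquad\text{for every }p\in P. \tag{4}$$
Suppose that $s_{<i}$ lies in the projection of $\Delta$, within $O(1)$ of $p_{<i}$. Since the slopes are fixed, $\alpha_i(s_{<i})\le p_i+O(1)$ and $\beta_i(s_{<i})\ge p_i-O(1)$. So the admissible values of $s_i$ include an interval of length $1$ within $O(1)$ of $p_i$. Induction on $i$ and Fubini's theorem give (4).

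By (4), $P\subseteq[-K,\infty)^n$. Hence $h$ attains its minimum on $P$. Let $v$ be the lexicographically least minimizer, and put
$$Q=\{p-v:\ p\in P,\ h(p-v)\le1\}.$$

*Item 1.* The vertices of $P$, including $v$, and the vertices of $Q$ solve linear systems whose matrices come from a fixed finite rational list. The right-hand sides are logarithms of semialgebraic functions. Comparisons between such logarithms are semialgebraic conditions on $x$, so the vertices can be selected semialgebraically.

*Item 2.* The convex set $P\cap(v+[-K,K]^n)$ has bounded diameter and, by (4), volume at least $1$. It therefore contains a ball of radius $\gtrsim1$. Contracting it towards $v$ by the factor $1/(nK)$ puts it inside $v+Q$. Taking the convex hull of the contracted ball and a farthest point gives $V_j\gtrsim1+w_j$. Clearly $V_j\le w_j^n$. Finally, every coordinate of a point of $v+Q$ lies in $[-K,\,h(v)+1+nK]$.

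*Item 3.* The first two claims follow from the minimality of $v$ and the convexity of $P$. The point $s-v$ violates the inequalities of $Q$ by at most $e$. By (F5) it is within $O(e)$ of $Q$, which gives the third claim.

*Item 4.* Item 3 yields
$$2^{-h}\,\mathbf 1_\Delta\le z_j\sum_{m\ge1}2^{1-m}\,\mathbf 1_{v+mQ}. \tag{5}$$
Integrating gives the upper bound. For the lower bound, (4) gives
$$\frac{z_jV_j}2\le\int_{v+Q}2^{-h(p)}\int_\Delta\mathbf 1_{\|s-p\|_\infty\le K}\,ds\,dp\le2^{nK}(2K)^n\int_\Delta2^{-h(s)}\,ds. \qquad ∎$$

Let $z(x)$ be the largest $z_j$ over the active cells. This function is semialgebraic, and Lemma 9 gives
$$z\lesssim Z\asymp\sum_jz_jV_j\lesssim\sqrt z. \tag{6}$$

### 4.2. An Exact Arithmetic Sampler

**Theorem 10 (upper bound).** *Every algebraic program has an exact arithmetic sampler that takes $O(\log\log(4/Z(x)))$ expected steps on each input $x$. It also has a weighted arithmetic sampler with the same expected cost and $W\lesssim Z(x)$. Neither sampler is told $Z(x)$.*

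*Proof.* Write $\ell=\log\log(4/Z)$. We use two subroutines.

First, for a fixed positive semialgebraic $f$, we can compute $\lfloor\log f(x)\rfloor$ in $O(\log(2+|\log f(x)|))$ steps. Store the numbers $2^{2^i}$ until one exceeds both $f(x)$ and $1/f(x)$, and then run a binary search on the exponent. Each test $f(x)\ge\tau$ costs $O(1)$ steps by quantifier elimination.

Second, let
$$\eta(a)=2^{-\lfloor a\rfloor}\Bigl(1-\frac{a-\lfloor a\rfloor}2\Bigr)$$
be the linear interpolation of $2^{-a}$ between integers. It is a bijection from $\mathbb R$ to $(0,\infty)$, with $|\eta'(a)|=2^{-\lfloor a\rfloor-1}$ and $|a+\log\eta(a)|\le1$. Binary search and repeated squaring evaluate it in $O(\log(2+|a|))$ steps.

*Regions.* Compute $\delta=2^{\lfloor\log\min(z,1/2)\rfloor}$. By (6), this costs $O(\ell)$ steps, and we have $\delta\lesssim Z$ and $\log(1/\delta)\lesssim\log(4/Z)$. Let $\hat\theta_i$ be the approximation of $\theta_i$ within $\delta$ given by (F4). Each evaluation costs $O(\ell)$ steps.

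Split each active cell into a *core*, where all $\rho_i\ge2\delta$, and $n$ *margins*. The $i$-th margin consists of the points where $i$ is the first index with $\rho_i<2\delta$. Since $\prod_i\rho_i\le z_j$ on the cell, the core is empty if $z_j<\delta^n$, and we then drop it.

This leaves $M=O(1)$ regions, which partition $A_x$ up to a null set. Membership in a region is semialgebraic in $(x,y,\delta)$, so it can be tested exactly in $O(1)$ steps. We give each region a proposal density $q$.

*Margins.* For the $i$-th margin, draw the other coordinates uniformly from $(0,1)$. Draw $y_i$ uniformly within $3\delta$ of $\hat\theta_i(x,y_{<i})$. Then $q=1/(6\delta)$ on the whole margin.

*Cores.* For a remaining core, Lemma 9 gives $\|v\|_\infty,w_j\lesssim\log(4/Z)$. So we can round down $v$ and the vertices of $Q$, coordinate by coordinate, in $O(\ell)$ steps.

List the rounded vertices together with the standard basis vectors. Choose $n$ listed vectors as the columns of a matrix $G$ with $|\det G|$ maximal, as for a barycentric spanner [19]. By Cramer's rule, $G^{-1}$ maps every listed vector into $[-1,1]^n$. Therefore
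$$G^{-1}[-1,1]^n\subseteq[-n,n]^n,\qquad G^{-1}Q\subseteq[-n-1,n+1]^n. \tag{7}$$
The origin and the columns of $G$ lie in $Q+[-1,1]^n$. Since $Q$ contains a ball of radius $\gtrsim1$, this set fits in a translate of a constant multiple of $Q$. Hence $|\det G|\lesssim V_j$.

Draw independent $\xi_i=\pm(1/U_i-1)$, with $U_i$ uniform and fair signs. Each has density $\frac12(1+|\xi_i|)^{-2}$. Then set
$$s=\lfloor v\rfloor+G\xi,\qquad y_i=\hat\theta_i(x,y_{<i})+\sigma_i\,\eta(s_i)\quad(i=1,\dots,n).$$
This costs $O(\ell)$ expected steps, because the entries of $\lfloor v\rfloor$ and $G$ are $O(\log(4/Z))$ and $\mathbb E\log(1+|\xi_i|)<\infty$. The map $\xi\mapsto y$ is injective, and the shifts by $\hat\theta_i$ preserve volume. So the density of $y$ is exactly
$$q(y)=\frac1{|\det G|}\prod_{i=1}^n\frac{2^{\lfloor s_i\rfloor}}{(1+|\xi_i|)^2},$$
which we compute along with $y$.

Now let $y$ be any point of the core, with true scale coordinates $s^*\in\Delta$. Since $\rho_i\ge2\delta$, the number $\sigma_i(y_i-\hat\theta_i)$ lies in $[\rho_i/2,\,3\rho_i/2]$. Hence $y$ arises from some $s$ with $\|s-s^*\|_\infty\le2$. Put $e=h(s^*-v)\ge0$. By Lemma 9(3) and (7), the corresponding $\xi$ satisfies $\|\xi\|_\infty\lesssim1+e$. Thus
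$$q(y)\gtrsim\frac{2^e\,(1+e)^{-2n}}{z_j\,|\det G|}\gtrsim\frac1{z_j\,|\det G|}. \tag{8}$$

*Combining the regions.* Compute
$$\hat Z=\delta+\sum_{\text{cores}}2^{-h(\lfloor v\rfloor)}\,|\det G| .$$
By (6), $\hat Z\lesssim Z$. A *trial* picks a region uniformly, draws $y$ from its proposal, and sets $W=M\,\mathbf 1_{y\in\text{region}}/q(y)$. This is a weighted sampler. By (8) and the formula for margins, $W\le C\hat Z$ for a constant $C$.

For an exact sample, repeat trials and accept each with probability $W/(C\hat Z)$. An accepted point has law $\pi_x$. A trial is accepted with probability $Z/(C\hat Z)\gtrsim1$. By Wald's identity, the total expected cost is $O(\ell)$. ∎

The top level of the framework in [1] needs the likelihood of each control flow. Since $W\lesssim Z$, Chebyshev's inequality shows that $O(\varepsilon^{-2})$ trials estimate it to relative error $\varepsilon$ with probability $3/4$.

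### 4.3. Loop-Free Samplers

**Theorem 11 (bounded number of steps).** *Every algebraic program has a finite list $\mathcal O$ such that, for each $k\ge1$, some loop-free weighted algebraic sampler over $\mathcal O$ takes $O(k)$ steps and has*
$$W\lesssim2^{nk}Z^{1-2^{-k}},\qquad\text{and hence}\qquad R\lesssim2^{nk}Z^{-2^{-k}}.$$
*The implied constants do not depend on $k$.*

*Proof.* Put the functions $\theta_i$ and $2^{-v_i}$ of all cells in $\mathcal O$. Let $m$ be a power of two. Pick one of the $J'$ active cells uniformly. With uniform $U_i$ and fair signs, set
$$\rho_i=2^{-v_i}U_i^{\pm m},\qquad y_i=\theta_i(x,y_{<i})+\sigma_i\rho_i .$$
This takes $O(1+\log m)$ steps. The density of $\rho_i$ at the drawn value is $U_i/(2m\rho_i)$, and $U_i=2^{-|s_i-v_i|/m}$. So the correct weight is $0$ outside the chosen cell, and inside it is
$$W=J'\prod_i\frac{2m\rho_i}{U_i}=J'(2m)^n\,z_j\,2^{-h(s-v)+\|s-v\|_1/m}.$$

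Let $\kappa\ge1$ be the constant in the last bound of Lemma 9(3). For $m\ge\kappa$ we obtain
$$W\lesssim m^n\,z_j\,2^{\kappa w_j/m}. \tag{9}$$
By Lemma 9(2) and (6), this is $\lesssim m^nz_j^{1-\kappa/m}\lesssim m^nZ^{1-\kappa/m}$. Take $m$ to be the least power of two with $m\ge\kappa2^k$. ∎

Theorems 7 and 11 together show that, in the worst case, the best exponent of $1/Z$ available with $k$ steps is $2^{-\Theta(k)}$.

## 5. A Dichotomy

We can now say exactly when a loop-free rewriting removes the cost of rarity. As in Definition 3, samplers return the whole vector of draws.

**Theorem 12 (dichotomy).** *Fix an algebraic program.*

1. *Suppose that $Z$ is within constant factors of a semialgebraic function of $x$. Then there is a loop-free weighted algebraic sampler with $W\lesssim Z$. There is also an exact algebraic sampler with $O(1)$ expected steps.*
2. *Otherwise, there is a semialgebraic curve of inputs $x(t)$, with $Z\to0$ as $t\to0$, along which the following hold for every finite $\mathcal O$ and all small $t$. Weighted $\mathcal O$-trees of depth at most $k$ have $R\gtrsim Z^{-C^{-k}}$, where $C$ depends only on the program and $\mathcal O$. Exact $\mathcal O$-trees take $\Omega(\log\log(1/Z))$ expected steps.*

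*Proof.* For each cell and each real $m\ge1$, put
$$\varphi_j(m)=\sup\{2^{w_j(x)}:\ x\in X_j,\ z(x)\le m\,z_j(x)\},$$
with the value $1$ if the set is empty. We distinguish two cases, and show that they are the two cases of the theorem.

*Case 1: every $\varphi_j(m)$ is finite.* Each $\varphi_j$ is then semialgebraic and nondecreasing, so it is bounded by a polynomial. Hence
$$w_j\lesssim1+\log(z/z_j). \tag{10}$$
By (6) and Lemma 9(2),
$$z\lesssim Z\lesssim\sum_jz_j\bigl(1+\log(z/z_j)\bigr)^n\lesssim z .$$
So $Z$ is within constant factors of the semialgebraic function $z$.

Take the sampler of Theorem 11 with $m$ a large constant. By (9) and (10), it has $W\le Cz$ for a constant $C$. Repeating it and accepting with probability $W/(Cz)$ gives the exact sampler.

*Case 2: some $\varphi_j(m)$ is infinite.* By semialgebraic choice, there is a curve $x(t)\in X_j$, for $0<t<1$, along which $z\le mz_j$ and $w_j\ge\log(1/t)$. For small $t$, the set of active cells is constant. Along the curve we have $z\asymp t^a$ for some $a$. For each active cell $i$ we have $w_i=c_i\log(1/t)+O(1)$ with $c_i\ge0$. By (6) and Lemma 9(2),
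$$t^a\log(1/t)\lesssim Z\lesssim t^a\log^n(1/t). \tag{11}$$
Thus $Z$ is not within constant factors of any power of $t$, and so not of any semialgebraic function. Since $Z\le1$, we have $a>0$. It follows that $Z\to0$ and $\log(1/Z)\asymp\log(1/t)$.

For each small $t$, choose a cell $i$ of posterior mass at least $1/J$. Then
$$w_i^n\ge V_i\gtrsim Z/z\gtrsim\log(1/t).$$
For small $t$ this forces $c_i>0$. Hence $w_i\asymp\log(1/Z)$.

Choose a coordinate $l$ in which the polytope $Q$ of this cell has width $w_i$. Any section of $Q$ orthogonal to that direction has $(n-1)$-dimensional volume at most $nV_i/w_i$. Indeed, $Q$ contains two cones over the section whose heights sum to $w_i$.

By (5) and $Z\gtrsim z_iV_i$, the posterior restricted to the cell has, in scale coordinates, density
$$\lesssim V_i^{-1}\sum_{m'\ge1}2^{-m'}\,\mathbf 1_{v+m'Q}.$$
The marginal density of $s_l=-\log\rho_l$ is therefore
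$$\lesssim w_i^{-1}\sum_{m'\ge1}2^{-m'}(m')^{n-1}\lesssim1/w_i .$$

Add the finitely many functions $\rho_l$ of all cells to $\mathcal O$. The posterior is then $(1/J,L)$-spread with $L\gtrsim\log(1/Z)$. Items 1 and 3 of Proposition 6 complete the proof. ∎

For example, the observation $y_1^2+y_2^2\le t$ has likelihood $\pi t/4$ for $t<1$, so it falls under the first case. The observation $y_1y_2\le t$ falls under the second, because of the logarithmic factor in its likelihood.

## Appendix A. Omitted Details: Proof of Lemma 8

The lemma is a semialgebraic form of the cell preparation in [10, 11, 13]. We give a direct proof. All partitions below are finite and semialgebraic.

**One variable.** Let $\mathcal F$ be a finite set of positive semialgebraic functions on a semialgebraic set $X\subseteq\mathbb R^m\times(0,1)$, with coordinates $(u,y)$. We claim that $X$ can be partitioned into graphs of functions of $u$ and *bands*
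$$\{(u,y):\ u\in B,\ a(u)<\sigma(y-\theta(u))<b(u)\}$$
with two properties. First, $\theta,\sigma,a,b$ are as in items 1 and 2 of Lemma 8. Second, on each band every $f\in\mathcal F$ satisfies $f\asymp c(u)\,|y-\theta(u)|^q$, with $c$ positive and semialgebraic and $q$ rational.

By (F1), after a partition each $f$ satisfies an equation $\sum_ip_i(u,y)f^i=0$, where the polynomials $p_i$ do not all vanish at any point. The two largest terms are nonzero and within a constant factor of each other. After a further partition, therefore,
$$f\asymp|p_i/p_j|^{1/(j-i)}$$
for fixed $i\ne j$.

Partition again so that each of these polynomials has constant degree in $y$. Factor it as a function of $u$ times a product of terms $y-\zeta(u)$. The complex roots $\zeta$ can be listed with semialgebraic real and imaginary parts.

As candidate centres take $0$ and, for each root, the point of $[0,1]$ nearest to it. Partition according to which candidate $\theta(u)$ is nearest to $y$. Since $y\in[0,1]$, we have $|y-\theta|\le|y-\zeta|$ for every root. The triangle inequality then gives
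$$\tfrac12\max(|y-\theta|,|\theta-\zeta|)\le|y-\zeta|\le2\max(|y-\theta|,|\theta-\zeta|).$$
Partition according to which term attains each maximum. Off the graph of $\theta$, every $f$ now has the required form.

Cylindrical decomposition cuts each piece into graphs and bands, with each band lying on one side of $\theta$. Split the base of each band into the three cases $a=0$, $\ 0<2a\le b$, and $b<2a$.

In the last case $|y-\theta|\asymp a(u)$, so each $f$ is comparable to a function of $u$ alone. We may then move the centre to the endpoint $\theta+\sigma a\in[0,1]$. This replaces $(a,b)$ by $(0,b-a)$ and makes all exponents $0$. Finally, extend $\theta$ by $0$ outside the base. This proves the claim.

**Iteration.** Apply the claim to $A$ and the variable $y_n$, with $\mathcal F=\emptyset$. For each resulting band, apply it to the base and the variable $y_{n-1}$. This time $\mathcal F$ consists of $b$, of $a$ if it is nonzero, and of the coefficient functions $c$ from the previous round. Restrict the band to the new pieces of its base, and continue down to $y_1$.

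Discard every piece in which some coordinate is a function of $x$ and the earlier coordinates. Such a piece has null fibres over all $x$. In each remaining piece, substituting the successive estimates expresses every nonzero boundary function as a monomial, up to constant factors. These pieces are the required cells. ∎
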